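# Exploration of the Worst-Case Overconfidence of Stochastic Gradient Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed step size, stochastic gradient Langevin dynamics (SGLD) does not sample the posterior exactly. For Gaussian posteriors it overestimates the variance, and it is commonly expected to do so more generally. We show that this fails for log-concave posteriors, and we determine by how much. If $\kappa$ is the condition number, the total variance is underestimated by a factor of at most $C\kappa^{2/3}$, for every dimension, step size and unbiased gradient estimator. This order is attained in two dimensions with a Gaussian likelihood and well-specified data. It is also attained by the Euler method, without subsampling, in dimension $\kappa^{1/3}$. In one dimension, with log-concave likelihood terms and a stable step size, the sharp order is $\kappa^{2/5}$. For the modified SGLD of Vollmer, Zygalakis and Teh it is $\kappa$.

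## 1 Introduction

Expectations under a density $\pi\propto e^{-U}$ on $\mathbb R^d$ are often computed by averaging along a discretised Langevin diffusion. When $\pi$ is a posterior based on $N$ observations, SGLD [15] saves work by estimating $\nabla U$ from a random subset $\tau$ of $n$ of them. With step size $h$ and $\eta=h/2$, it reads
$$\theta_{k+1}=\theta_k-\eta\,g(\theta_k,\tau_k)+\sqrt{2\eta}\,\xi_k,\qquad \mathbb E_\tau\, g(\theta,\tau)=\nabla U(\theta).\tag{1}$$
The $\tau_k$ are i.i.d. and the $\xi_k$ are independent standard Gaussian vectors. The choice $g=\nabla U$ gives the Euler method.

Vollmer, Zygalakis and Teh [14] studied the invariant measure $\pi_h$ of (1). In their Gaussian toy model, both the discretisation and the subsampling add to the posterior variance. They measured the effect by the expected relative error of the variance (ERE), and proposed a modified scheme (mSGLD) that injects less noise. The same inflation appears in the quadratic analysis of [11] and the large data analysis of [6]. The survey [12] states the expectation that it persists for more general targets. If so, the error bars reported by SGLD would at least be cautious.

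We ask whether SGLD can instead be overconfident, and by how much.

**Assumption 1.1.** The potential $U$ is convex, $e^{-U}$ is integrable, and $\nabla U$ is $\beta$-Lipschitz. The measure $\pi_h$ is an invariant probability measure of the chain with finite second moment.

Write
$$\Sigma=\operatorname{Cov}(\pi),\qquad V=\operatorname{tr}\operatorname{Cov}(\pi_h),\qquad \Gamma=\frac{\operatorname{tr}\Sigma}{V},\qquad \kappa=\beta\|\Sigma\|,$$
where $\|\cdot\|$ is the operator norm. We call $\Gamma$ the *overconfidence factor*. In one dimension the long-run ERE is $1/\Gamma-1$. If $U$ is $\alpha$-strongly convex then $\kappa\le\beta/\alpha$, and the two are comparable in our examples. As in [14], $r=\eta\beta$ is the scaled step size. The noise level is $v=\mathbb E|g(\theta,\tau)-\nabla U(\theta)|^2$ with $\theta\sim\pi_h$.

Our main result is that, for each fixed $r\in(0,1]$, the worst possible $\Gamma$ is of order
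$$\min\{\kappa^{2/3},\ (d+hv)^2\}.\tag{2}$$
The upper bound holds with an absolute constant and needs no regularity of the gradient noise. For $d\ge2$ the lower bound uses only a Gaussian likelihood and a log-concave prior. Together with our other results, this gives the following sharp orders.

| Setting | Worst-case $\Gamma$ |
|---|---|
| SGLD, Gaussian posterior | $1$ |
| SGLD, log-concave terms, stable step size, $d=1$ | $\kappa^{2/5}$ |
| SGLD, log-concave terms, stable step size, $d\ge2$ | $\kappa^{2/3}$ |
| SGLD, arbitrary unbiased estimator, $d\ge1$ | $\kappa^{2/3}$ |
| Euler method | $\min\{\kappa^{2/3},d^2\}$ |
| mSGLD, already for $d=1$ | $\kappa$ |

Existing results do not decide the question. Wasserstein bounds on the bias, from [8] to the recent [13], bound $\Gamma$ only when the bias is smaller than the spread of $\pi$. The concentration results of [1] bound the spread of $\pi_h$ from above. The best general bound we know to follow from earlier work is $\Gamma\le\kappa$, a consequence of a stationarity identity that appears for stochastic gradient descent in [16]. We are not aware of an earlier log-concave example in which $\Gamma$ is unbounded.

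Two ideas come from earlier work. Convexity is used to analyse SGLD in [9]; we apply it to smoothed support functions of a level set of $U$. Noise in stiff directions is known to push stochastic gradient descent along flat directions [3, 17]; our examples in dimension $d\ge2$ show that this force can remove far more variance than the noise adds.

The paper is structured as follows. Section 2 explores the toy model of [14] with a different prior. Section 3 reviews facts about log-concave measures, including the slicing theorem, which makes our bound independent of the dimension. Section 4 proves the general upper bound and Section 5 its one-dimensional refinement. Section 6 returns to the toy model in higher dimensions and completes the proof of (2). Section 7 concludes. Throughout, $c$ and $C$ are positive absolute constants, while $c_r$ and $C_r$ depend only on $r$.

## 2 Exploring a One-Dimensional Toy Model

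### 2.1 The Balance of Second Moments

We begin with a calculation valid in every dimension. Here and below, $\theta\sim\pi_h$ has mean $m$, and $\theta'$ is the next iterate. Put
$$Q=\mathbb E\langle\theta-m,\nabla U(\theta)\rangle .$$

**Lemma 2.1.** Under Assumption 1.1 we have $\mathbb E\nabla U(\theta)=0$ and
$$Q=d+\frac\eta2\,\mathbb E|g|^2,\qquad \frac1\beta\,\mathbb E|\nabla U(\theta)|^2\le Q\le\beta V.\tag{3}$$
If $r\le1$, then $Q\le2d+\eta v$.

*Proof.* The vector $\eta g=\theta-\theta'+\sqrt{2\eta}\,\xi$ is square integrable. Equating the first two moments of $\theta$ and $\theta'$ gives the two identities. For an independent copy $\tilde\theta$ of $\theta$,
$$Q=\tfrac12\mathbb E\langle\theta-\tilde\theta,\nabla U(\theta)-\nabla U(\tilde\theta)\rangle.\tag{4}$$
The inner product lies between $\beta^{-1}|\nabla U(\theta)-\nabla U(\tilde\theta)|^2$ and $\beta|\theta-\tilde\theta|^2$, which gives the inequalities in (3). Finally, $Q\le d+rQ/2+\eta v/2$. ∎

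In particular $V\ge d/\beta$, so $\Gamma\le\kappa$. The familiar Gaussian calculation gives much more.

**Proposition 2.2.** If $\pi$ is Gaussian, then $\operatorname{Cov}(\pi_h)\succeq\Sigma$.

*Proof.* Let $P=\Sigma^{-1}$ and $\Sigma_h=\operatorname{Cov}(\pi_h)$. By the law of total variance,
$$\Sigma_h\succeq(I-\eta P)\Sigma_h(I-\eta P)+2\eta I.$$
Hence $E:=P(\Sigma_h-\Sigma)+(\Sigma_h-\Sigma)P\succeq0$, and $\Sigma_h-\Sigma=\int_0^\infty e^{-tP}Ee^{-tP}\,dt\succeq0$. ∎

In the toy models below, $U$ is $1$-strongly convex, $r\le1$, and the gradient noise is bounded and independent of $\theta$. The update is then a strict contraction plus i.i.d. noise. Therefore $\pi_h$ exists, is unique and has moments of all orders.

### 2.2 A Non-Gaussian Prior

For $\beta\ge2$ consider
$$\pi_0(\theta)\propto\exp\Big(-\frac{\beta-1}{2}(|\theta|-1)_+^2\Big),\qquad X_i\mid\theta\ \overset{\text{i.i.d.}}{\sim}\ \mathcal N(\theta,N).\tag{5}$$
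The prior is a uniform distribution on $[-1,1]$ with soft walls. Taking the observation variance to be $N$ fixes the units of $\theta$. If the data sum to zero and $n=1$, then up to an additive constant in $U$,
$$U(\theta)=\frac{\theta^2}2+\frac{\beta-1}2(|\theta|-1)_+^2,\qquad g(\theta,\tau)=U'(\theta)-X_\tau .\tag{6}$$

The posterior density is at most $1$ and $U$ is $1$-strongly convex. Hence $1/12\le\Sigma\le1$ (see Section 3), and $\kappa\asymp\beta$. Since $|U'(\theta)|\ge\beta(|\theta|-1)_+$, Equation (3) gives
$$\mathbb E(|\theta|-1)_+^2\le Q/\beta.\tag{7}$$

We choose data with one outlier. The ordinary observations press the chain against the left wall. The outlier occasionally throws it into the right wall, from which it returns quickly.

**Theorem 2.3.** Let $b\ge2$, $\beta=b^5$, $r\in(0,1]$ and $N=\lceil b/\eta\rceil$. Let $X_1=\dots=X_{N-1}=-b$ and $X_N=(N-1)b$. Then SGLD with $n=1$ satisfies $\mathbb E(\theta+1)^2\le C/b^2$. In particular $\Gamma\ge c\kappa^{2/5}$.

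*Proof.* Here $\eta v=\eta(N-1)b^2\le b^3$. Lemma 2.1 and (7) give $\mathbb E(|\theta|-1)_+^2\le2/b^2$.

Put $y=\theta+1$, and define
$$\chi(y)=\big(\min\{y,4-y\}\big)_+,\qquad \Psi(y)=\int_{-\infty}^y\chi(t)^2\,dt .$$
The function $\Psi$ is nondecreasing with values in $[0,16/3]$. As $\chi$ is $1$-Lipschitz,
$$\Psi(y_++z)-\Psi(y)\le\chi(y)^2z+\chi(y)z^2+|z|^3/3 .$$

The map $\theta\mapsto\theta-\eta U'(\theta)$ is nondecreasing, and $U'\ge-1$ on $[-1,\infty)$. So whenever an ordinary observation is drawn,
$$y'\le y_++z,\qquad z=-\eta(b-1)+\sqrt{2\eta}\,\xi .$$
Since $\eta b^2\le1$, we have $\mathbb Ez^2\le3\eta$ and $\mathbb E|z|^3\le C\eta^{3/2}$. The outlier is drawn with probability $1/N$ and raises $\Psi$ by at most $16/3$. Stationarity therefore gives
$$(b-1)\,\mathbb E\chi^2\le3\,\mathbb E\chi+C\sqrt\eta+\frac C{\eta N}\le3(\mathbb E\chi^2)^{1/2}+\frac Cb .$$
Thus $\mathbb E\chi^2\le C/b^2$. The claim follows from $|y|\le\chi(y)+2(|\theta|-1)_+$. ∎

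### 2.3 Modified SGLD

In our notation, the mSGLD of [14, Section 4.2] is
$$\theta'=\theta-\eta\, g(\theta,\tau)+\sqrt{2\eta}\,\Big(I-\frac\eta4\operatorname{Cov}_\tau g(\theta,\tau)\Big)\xi .$$

**Theorem 2.4.** Under Assumption 1.1, the mSGLD satisfies $\Gamma\le\kappa$. For every $\beta\ge2$ and $r\in(0,1]$, there is a data set for model (5) on which it has $\Gamma\ge\kappa/32$.

*Proof.* The conditional covariance of $\theta'$ is $2\eta I+\frac{\eta^3}8(\operatorname{Cov}_\tau g)^2\succeq2\eta I$. The proof of Lemma 2.1 then gives $Q\ge d$, and the inequalities in (3) remain valid. Hence $\Gamma\le\kappa$.

For the example take $n=1$ and $N\ge\beta/\eta$. Let two observations equal $\pm\sqrt{2N/\eta}$ and the others zero. Then $\eta v=4$, so the injected noise vanishes. Equating second moments gives
$$Q=\tfrac\eta2\,\mathbb EU'(\theta)^2+2\le Q/2+2 .$$
By (7), $\mathbb E[\theta^2;|\theta|>2]\le4\,\mathbb E(|\theta|-1)_+^2\le16/\beta$.

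When a zero observation is drawn, $|\theta'|\le(1-\eta)|\theta|$. Stationarity applied to $\min\{\theta^2,4\}$ gives
$$(1-2/N)\,\eta\,\mathbb E[\theta^2;|\theta|\le2]\le8/N .$$
As $N\ge4$, we obtain $V\le32/\beta$. ∎

The choice $\eta v=4$ is special, but it lies inside the range $\eta v\le8$ in which the mSGLD has the smaller bias under a Gaussian prior [14, Section 6.2]. On the same data, plain SGLD has $\Gamma\le C$ by Theorem 4.3 below. So the correction itself causes the overconfidence here.

## 3 Review of Results on Log-Concave Measures

We use the following standard facts.

- Integration by parts gives $\mathbb E_\pi\langle\theta-z,\nabla U(\theta)\rangle=d$ for every $z$. Taking $z$ to be a minimiser of $U$ gives $\mathbb E_\pi U\le\min U+d$. Taking $z$ to be the mean and arguing as in (4) gives $\kappa\ge1$.
- If $U$ is $\alpha$-strongly convex, then $\Sigma\preceq I/\alpha$ [4].
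- A real random variable with density at most $P$ has variance at least $1/(12P^2)$.
- Marginals of log-concave measures are log-concave. A centred real log-concave variable $Y$ satisfies $\mathbb EY^4\le C(\mathbb EY^2)^2$ [5].

We also need the solution of Bourgain's slicing problem. Write $\operatorname{Ent}$ for differential entropy.

**Theorem 3.1** (Klartag and Lehec [10, Theorem 1.2 and Equation (6)]). There is an absolute constant $C$ such that every random vector $Y$ in $\mathbb R^k$ with a log-concave density satisfies
$$\operatorname{Ent}(Y)\ge\tfrac12\log\det\operatorname{Cov}(Y)-k\log C .$$

## 4 Analysis of the Overconfidence Factor

To hold the injected noise in a small region, the drift must be strong on average. On a level set of $U$ it can only be weak. The chain must therefore make excursions, and these contribute variance. We quantify this with the mean width of the level set.

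### 4.1 A Width Inequality

Let $G$ be a standard Gaussian vector. For a compact convex set $K\subset\mathbb R^d$ with more than one point, define
$$s_K(x)=\max_{z\in K}\langle z,x\rangle,\qquad \Delta_K(x)=s_K(x)+s_K(-x),\qquad w(K)=\mathbb E\,s_K(G).$$

**Lemma 4.1.** Suppose Assumption 1.1 holds, and put $w=w(K)$ and $B=\mathbb E\Delta_K(\theta-m)$. There is a continuous map $z:\mathbb R^d\to K$ such that
$$\mathbb E\langle\nabla U(\theta),z(\theta)\rangle\ge\frac{w^2}{5B}.\tag{8}$$
If $U\le\min U+M$ on $K$, then $w^2\le5(Q+M)B$.

*Proof.* Let $\psi_s(x)=\mathbb E\,s_K(x-m+sG)$. For $s>0$ this function is smooth and convex in $x$, with gradient in $K$. Put $s'=\sqrt{s^2+2\eta}$. Stationarity, convexity and unbiasedness give
$$\mathbb E\psi_s(\theta)=\mathbb E\psi_{s'}(\theta-\eta g)\ge\mathbb E\psi_{s'}(\theta)-\eta\,\mathbb E\langle\nabla U(\theta),\nabla\psi_{s'}(\theta)\rangle.\tag{9}$$

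The function $s\mapsto\psi_s(x)$ is also convex. We have $\psi_0(x)=s_K(x-m)$, and subadditivity of $s_K$ gives $\psi_s(x)\ge sw-s_K(m-x)$. Hence
$$\frac{\psi_{s'}(x)-\psi_s(x)}{s'-s}\ge\frac{\psi_s(x)-\psi_0(x)}s\ge w-\frac{\Delta_K(x-m)}s .$$
Choose $s=2B/w$ and $z=\nabla\psi_{s'}$. Then (9) yields
$$\mathbb E\langle\nabla U(\theta),z(\theta)\rangle\ge\frac{(s'-s)w}{2\eta}=\frac w{s+s'} .$$

The vector $\theta-m-\eta g$ is centred and independent of $\xi$. By Jensen's inequality,
$$B=\mathbb E\Delta_K(\theta'-m)\ge\mathbb E\Delta_K(\sqrt{2\eta}\,\xi)=2\sqrt{2\eta}\,w .$$
Thus $2\eta\le s^2/16$, so $s+s'\le5s/2=5B/w$. This proves (8).

For the last claim, convexity gives $\langle\nabla U(\theta),z(\theta)-\theta\rangle\le U(z(\theta))-U(\theta)\le M$, while $\mathbb E\langle\nabla U(\theta),\theta\rangle=Q$. ∎

### 4.2 The Mean Width of a Level Set

**Lemma 4.2.** Let $\mu$ be the mean of $\pi$. There is an absolute constant $A\ge1$ such that
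$$K=\{z:\ U(z)\le\min U+Ad,\ \ |z-\mu|^2\le A\operatorname{tr}\Sigma\}$$
satisfies $w(K)\ge c\operatorname{tr}(\Sigma^{1/2})$.

*Proof.* We may assume that $\mu=0$ and $\Sigma=\operatorname{diag}(L_1^2,\dots,L_d^2)$ with $L_1\ge\dots\ge L_d$.

Let $Z=\Phi(G)\sim\pi$, where $\Phi$ is the Knothe map. That is, $Z_i$ is obtained from $G_i$ by the increasing quantile transform onto the conditional law of the $i$th coordinate given $Z_1,\dots,Z_{i-1}$. These conditional densities are positive and continuous, so $\Phi_i$ is $C^1$ in its $i$th argument. Gaussian integration by parts and Jensen's inequality give
$$\mathbb E[G_iZ_i]=\mathbb E\,\partial_i\Phi_i(G)\ge a_i:=\exp\big(\mathbb E\log\partial_i\Phi_i(G)\big).$$

The map is triangular. By a change of variables and Theorem 3.1, there is an absolute $c_0>0$ such that for every $k\le d$,
$$\sum_{i\le k}\log a_i=\operatorname{Ent}(Z_1,\dots,Z_k)-k\operatorname{Ent}(G_1)\ge\sum_{i\le k}\log(c_0L_i).$$
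So the numbers $t_i=\log(a_i/(c_0L_i))$ have nonnegative partial sums. Since the $L_i$ are nonincreasing, summation by parts gives $\sum_iL_it_i\ge0$. Using $e^t\ge1+t$,
$$\mathbb E\langle Z,G\rangle\ge\sum_ic_0L_ie^{t_i}\ge c_0\sum_iL_i .$$

The bound $\mathbb E_\pi U\le\min U+d$ gives $0\in K$ by Jensen's inequality, and $\mathbb P(Z\notin K)\le2/A$ by Markov's inequality. Moreover,
$$\|\langle Z,G\rangle\|_{L^2}\le\sum_i\|Z_i\|_{L^4}\|G_i\|_{L^4}\le C\sum_iL_i .$$
Therefore
$$w(K)\ge\mathbb E[\langle Z,G\rangle;Z\in K]\ge\big(c_0-C\sqrt{2/A}\big)\sum_iL_i ,$$
and it suffices to take $A$ large. ∎

### 4.3 The General Bound

**Theorem 4.3.** Under Assumption 1.1, for every dimension, step size and unbiased estimator,
$$\big(\operatorname{tr}(\Sigma^{1/2})\big)^2\le C\,Q\,\sqrt{V\operatorname{tr}\Sigma}.\tag{10}$$
Consequently $\Gamma\le C\kappa^{2/3}$ and $\Gamma\le CQ^2$. If $r\le1$, then $\Gamma\le C(d+hv)^2$.

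*Proof.* Apply Lemma 4.1 to the set of Lemma 4.2. Then $M=Ad\le AQ$ and $B\le2\sqrt{AV\operatorname{tr}\Sigma}$, which gives (10).

Inserting $Q\le\beta V$ and $\operatorname{tr}(\Sigma^{1/2})\ge\operatorname{tr}\Sigma/\|\Sigma\|^{1/2}$ in (10) gives $\Gamma^{3/2}\le C\kappa$. Inserting $(\operatorname{tr}(\Sigma^{1/2}))^2\ge\operatorname{tr}\Sigma$ instead gives $\Gamma^{1/2}\le CQ$. The last claim follows from Lemma 2.1. ∎

**Remark 4.4.** Both $V$ and $Q=d+\frac\eta2\mathbb E|g|^2$ can be estimated from the run itself. The inequality $\operatorname{tr}\Sigma\le CQ^2V$ thus bounds the true posterior variance in terms of the output of the biased sampler, without knowledge of $\beta$ or $\kappa$.

## 5 Log-Concave Likelihoods in One Dimension

In one dimension the bound improves under a monotonicity condition. It holds when the prior and every likelihood term are log-concave and each $g(\cdot,\tau)$ is $1/\eta$-Lipschitz. This is what we mean by a stable step size, and it is the nonlinear version of the stability condition in [14, Section 2].

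**Theorem 5.1.** Suppose Assumption 1.1 holds with $d=1$. Suppose that for every $\tau$, both $\theta\mapsto g(\theta,\tau)$ and $\theta\mapsto\theta-\eta g(\theta,\tau)$ are nondecreasing. Then $\Gamma\le C\kappa^{2/5}$.

The exponent is sharp by Theorem 2.3. The gain over Theorem 4.3 arises because a monotone chain returning from an excursion must cross the bulk of the posterior at a limited speed. The proof is given in Appendix A.

Without the monotonicity condition, the exponent $2/3$ is attained.

**Proposition 5.2.** For the potential in (6), with $\beta\ge8$ and $r\in(0,1]$, there is an unbiased estimator with $V\le10\beta^{-2/3}$ and $hv\le40\beta^{1/3}$.

*Proof.* Let $a=\beta^{-1/3}$ and $F=\theta-\eta U'(\theta)$. If $a<|F|<2$, let $S$ take the two values $a\operatorname{sign}F$ and $2\operatorname{sign}F$, with mean $F$. Otherwise let $S=F$. The estimator $g=(\theta-S)/\eta$ is unbiased, and $\theta'=S+\sqrt{2\eta}\,\xi$. The kernel is weakly continuous, and $\mathbb E[\theta'^2\mid\theta]\le(1-\eta)^2\theta^2+5$. So an invariant measure with finite second moment exists.

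Let $\psi$ be the even function with $\psi(0)=0$ and
$$\psi'(x)=\min\{x/a,1\}+2(x-2)_+\qquad(x\ge0).$$
It is affine on $[a,2]$, so passing from $F$ to $S$ preserves its mean. Its derivative is $1/a$-Lipschitz, so the injected noise raises its mean by at most $\eta/a$.

Put $e=(|\theta|-1)_+$. For $|\theta|\ge1$ we have $|F|=1-\eta+(1-r)e$, and otherwise $F=(1-\eta)\theta$. In both cases
$$\psi(\theta)-\psi(F)\ge r\big(e+(e-1)_+^2\big)\ge re^2/2 .$$
Stationarity gives $\mathbb Ee^2\le2/(a\beta)=2a^2$, and Jensen's inequality gives $\mathbb E(|S|-1)_+^2\le2a^2$. Since $|S|\notin(a,2)$, we have $S^2\le a^2+4(|S|-1)_+^2$. Hence $V\le9a^2+2\eta\le10a^2$. Finally, $hv\le4Q\le4\beta V$ by (3). ∎

## 6 An Investigation of the Toy Model in Higher Dimensions

Write $\theta=(x,y)\in\mathbb R\times\mathbb R^q$, where $q=d-1$. For $\lambda\ge1$ and $0<\rho\le1$ put
$$\|\theta\|_\rho=|x|+|y|/\rho,\qquad K_\rho=\{\|\theta\|_\rho\le1\},\qquad \Lambda=\operatorname{diag}(1,\lambda I_q).$$
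Consider the model
$$\pi_0(\theta)\propto\exp\Big(-\frac\lambda2\operatorname{dist}(\theta,K_\rho)^2\Big),\qquad X_i\mid\theta\ \overset{\text{i.i.d.}}{\sim}\ \mathcal N(\theta,N\Lambda^{-1}).\tag{11}$$
The prior is a Moreau–Yosida relaxation, as in [7], of the uniform distribution on a thin double cone. For $d=2$ this set is a weighted $\ell^1$ ball.

The potential is $1$-strongly convex and we take $\beta=2\lambda$. Fix $r\in(0,1]$, so that $\eta\lambda=r/2$. If $\Pi$ is the projection onto $K_\rho$ and $\bar X_\tau$ is the subset mean, the update is
$$\theta'=\theta-\eta\Lambda\theta-\eta\lambda(\theta-\Pi\theta)+\omega,\qquad \omega=\eta\Lambda\bar X_\tau+\sqrt{2\eta}\,\xi .$$
Excess noise in $y$ drives the chain into the slanted sides of the cone, and these push $x$ towards zero.

We record three estimates. First, (4) and Lemma 2.1 give
$$\operatorname{tr}\operatorname{Cov}_{\pi_h}(y)\le Q/\lambda\le(2d+\eta v)/\lambda.\tag{12}$$

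Second, let $\gamma=\mathcal N(\bar X,\Lambda^{-1})$, where $\bar X$ is the mean of the data. The unnormalised prior is at most one, and equals one on $K_\rho$. So $\pi\le\gamma/\gamma(K_\rho)$, the $x$-marginal of $\pi$ has density at most $1/\gamma(K_\rho)$, and
$$\gamma(K_\rho)^2/12\le\operatorname{Var}_\pi(x)\le\|\Sigma\|\le1.\tag{13}$$

Third, $\Pi$ acts by soft thresholding. There is a Lagrange multiplier $t=t(\theta)\ge0$, zero on $K_\rho$, such that $\Pi$ shortens $x$ by $\min\{|x|,t\}$ and $y$ by $\min\{|y|,t/\rho\}$ without changing their directions. Thus
$$(\|\theta\|_\rho-1)_+=\min\{|x|,t\}+\rho^{-1}\min\{|y|,t/\rho\},$$
which implies
$$|y-(\Pi\theta)_y|\le\rho(\|\theta\|_\rho-1)_+,\qquad t\ge\tfrac12\rho^2(\|\theta\|_\rho-1)_+ .\tag{14}$$

### 6.1 Confinement of the Flat Coordinate

**Lemma 6.1.** Put $D=\lambda\rho^2$. Suppose there are $A_0,p>0$, $\delta\in(0,1]$ and $J\in\mathbb N$ such that:

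1. The first component of $\omega$ satisfies $|\mathbb E\omega_x|\le A_0\eta$ and $\mathbb E|\omega_x|^3\le A_0\eta^{3/2}$.
2. From every starting point, the chain visits $O=\{\|\theta\|_\rho>1+\delta\}$ at one of the times $0,\dots,J$ with probability at least $p$.

Then there are $D_0\ge1$ and $C'$, depending only on $(A_0,p,\delta,J)$, such that
$$\mathbb E_{\pi_h}x^2\le C'/D^2\qquad\text{whenever } D_0\le D\le\sqrt\lambda .$$

*Proof.* The constant $C'$ may change from line to line. Let $u=(\mathbb Ex^2)^{1/2}$. Since $D\le\sqrt\lambda$, we have $\rho^4\le D^{-2}$ and $\eta\le D^{-2}$.

The first coordinate evolves as $x'=a+\omega_x$, where
$$a=\operatorname{sign}(x)(|x|-\eta F),\qquad F=|x|+\lambda\min\{|x|,t\},\qquad 0\le\eta F\le|x| .$$
We have $|a|^3\le|x|^3-\eta Fx^2$ and
$$|a+\omega_x|^3\le|a|^3+3a|a|\omega_x+3|a|\omega_x^2+|\omega_x|^3 .$$
Stationarity of the third absolute moment therefore gives
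$$\mathbb E[Fx^2]\le C'(u^2+u+\sqrt\eta).\tag{15}$$
Similarly $a^2\le x^2-(\eta F)^2$. Stationarity of the second moment gives $\mathbb E(\eta F)^2\le C'\eta(1+u)$, and hence
$$\mathbb E(x'-x)^2\le C'\eta(1+u).\tag{16}$$

On $O$, Equation (14) shows that either $|x|\le\delta\rho^2/2$ or $F\ge\delta D/2$. So
$$\mathbb E[x^2;\theta\in O]\le\rho^4+\frac2{\delta D}\,\mathbb E[Fx^2].$$
For the stationary chain, the second hypothesis and (15)–(16) now yield
$$pu^2\le\sum_{j=0}^J\mathbb E[x_0^2;\theta_j\in O]\le2\sum_{j=0}^J\Big(\mathbb E[x_j^2;\theta_j\in O]+\mathbb E(x_j-x_0)^2\Big)\le C'\Big(\frac{u^2+u}D+\frac1{D^2}\Big).$$
For large $D_0$ the term $u^2/D$ can be absorbed on the left, which leaves $u\le C'/D$. ∎

### 6.2 SGLD with Well-Specified Data

**Theorem 6.2.** There is $T_0=T_0(r)$ with the following property. Let $d=2$, suppose that $T=N/n$ lies in $[T_0,\sqrt\lambda]$, and put $\rho=\frac r{20}\sqrt{T/\lambda}$. Draw the data from (11) with $\theta=0$, and sample subsets with replacement. With probability at least $0.99$ over the data,
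$$\operatorname{Var}_\pi(x)\ge c,\qquad \operatorname{Var}_{\pi_h}(x)\le\frac{C_r}{T^2},\qquad \operatorname{Var}_{\pi_h}(y)\le\frac{CT}\lambda,\qquad hv\le4T .$$
In particular $\kappa\asymp\lambda$, and $T\asymp\lambda^{1/3}$ gives $\Gamma\ge c_r\kappa^{2/3}$.

*Proof.* Write $X_i=\sqrt N\Lambda^{-1/2}W_i$ with $W_i$ standard Gaussian. Since $N\ge T_0$, for large $T_0$ the following hold with probability at least $0.99$:

- $\sqrt N|\bar W|\le4$;
- each coordinate of the $W_i$ has empirical variance in $[1/2,2]$ and empirical fourth central moment at most $4$.

Fix such data. Then $v\le2T(1+\lambda)$, so $\eta v\le2T$. With (12) this gives the last two claims.

We have $D=r^2T/400\le\sqrt\lambda$, and $D$ is as large as we wish if $T_0$ is large. Under $\gamma$, the variables $x$ and $\sqrt\lambda\,y$ are independent unit Gaussians with means in $[-4,4]$. The set $K_\rho$ contains $\{|x|\le1/2,\ \sqrt\lambda|y|\le\sqrt D/2\}$. So $\gamma(K_\rho)\ge c$, and (13) gives the first claim.

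It remains to check the hypotheses of Lemma 6.1. After centring, each coordinate of $\omega$ is a sum of independent variables of kurtosis at most $16$, and so has kurtosis at most $16$. Also $|\mathbb E\omega_x|\le4\eta$ and $\operatorname{Var}\omega_x\le2\eta^2T+2\eta\le3\eta$. This gives the first hypothesis.

Next, $\operatorname{Var}\omega_y\ge\eta^2\lambda T/2=50\rho^2$. From any starting point, $y_1$ is a constant plus $\omega_y$. Thus $\mathbb Ey_1^2\ge50\rho^2$ and $\mathbb Ey_1^4\le128(\mathbb Ey_1^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(|y_1|>2\rho)\ge1/512$. This is the second hypothesis with $\delta=J=1$. ∎

**Remark 6.3.** Taking $T\asymp\sqrt\lambda$ shows that the variance of a single coordinate can be underestimated by a factor $c_r\kappa$. This order is also sharp for fixed $r$, because $\operatorname{Cov}(\pi_h)\succeq2\eta I$ limits the factor to $\kappa/(2r)$. For every admissible $T$, the shortest $95\%$ interval for $x$ under $\pi_h$ has length at most $C_r/T$. Its true posterior probability is therefore at most $C_r/T$.

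### 6.3 The Euler Method

The Euler method inflates the variance of each stiff Gaussian coordinate only by a factor $1+O(r)$. When there are many such coordinates, this suffices.

**Theorem 6.4.** There is $q_0=q_0(r)$ with the following property. If $q_0\le q\le\sqrt\lambda/2$, $\bar X=0$ and $\rho=(1+r/40)\sqrt{q/\lambda}$, then the Euler method for (11) satisfies
$$\operatorname{Var}_\pi(x)\ge c_r,\qquad V\le\frac{C_r}{q^2}+\frac{2d}\lambda .$$
In particular $d\asymp\lambda^{1/3}$ gives $\Gamma\ge c_r\kappa^{2/3}$.

*Proof.* Put $\delta=r/40$, so that $q\le D\le2q$. By the central limit theorem, $\mathbb P(\chi_q^2\le q)\in[c,1-c]$ for all $q\ge1$. The set $K_\rho$ contains $\{|x|\le\delta/2,\ \lambda|y|^2\le q\}$, so (13) gives the first claim.

The first hypothesis of Lemma 6.1 is immediate. For the second, put $a=1-r/2$. If the chain avoids $O$ at all times $0,\dots,J$, then (14) gives
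$$|y_J-a^Jy_0-\zeta|\le\sum_{j<J}a^j\,\frac r2\,\delta\rho\le\delta\rho .$$
Here $\zeta\sim\mathcal N(0,s_J^2I_q)$ is the accumulated injected noise, with $s_J^2=2\eta\sum_{j<J}a^{2j}$.

As $J\to\infty$, the quantity $\lambda s_J^2$ increases to $(1-r/4)^{-1}$. Choose $J=J(r)$ with $\lambda s_J^2\ge1+r/4$. On the event above, $|y_J|\le(1+\delta)\rho$, and so
$$|a^Jy_0+\zeta|^2\le(1+2\delta)^2\rho^2\le e^{6\delta}q/\lambda\le(1+r/4)q/\lambda\le q\,s_J^2 .$$
A centred Gaussian gives a translated ball no more mass than the centred ball [2]. The event therefore has probability at most $\mathbb P(\chi_q^2\le q)\le1-c$. Lemma 6.1 and (12) complete the proof. ∎

### 6.4 The Sharp Order for All Parameters

**Theorem 6.5.** Fix $r\in(0,1]$. For $d\ge1$, $\kappa_0\ge1$ and $H\ge0$, let $\Gamma^*$ be the supremum of $\Gamma$ over all chains (1) in dimension $d$ that satisfy Assumption 1.1, $\eta\beta=r$, $\kappa\le\kappa_0$ and $hv\le H$. Then
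$$c_r\min\{\kappa_0^{2/3},(d+H)^2\}\ \le\ \Gamma^*\ \le\ C\min\{\kappa_0^{2/3},(d+H)^2\}.$$

*Proof.* The upper bound is Theorem 4.3. Put $M=\min\{\kappa_0^{1/3},d+H\}$. The Euler method for a standard Gaussian has $\Gamma\ge1/2$, so we may assume that $M$ exceeds a large constant depending on $r$.

Let $\lambda=\kappa_0/2$, so that $M/\lambda\le2/M^2$. We pad examples with independent $\mathcal N(0,1/\lambda)$ coordinates, updated with exact gradients. Each adds at most $2/\lambda$ to $V$.

*Case $d\ge M/2$.* Take $k=\lfloor d/(q+1)\rfloor\ge1$ independent copies of the example in Theorem 6.4 with $q=\lfloor M/4\rfloor$, and pad with at most $q$ coordinates. Then $v=0$, $\operatorname{tr}\Sigma\ge c_rk$ and $V\le C_rk/M^2$.

*Case $2\le d<M/2$.* Here $H\ge M/2$. Take the example in Theorem 6.2 with $n=1$ and $N=\lfloor M/8\rfloor$, and pad with $d-2$ coordinates. Then $hv\le H$, $\operatorname{tr}\Sigma\ge c$ and $V\le C_r/M^2$.

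*Case $d=1$.* Again $H\ge M/2$. Use Proposition 5.2 with $\beta=(M/80)^3$.

In every case $\kappa\le\beta\le\kappa_0$ and $\Gamma\ge c_rM^2$. ∎

## 7 Conclusion

The variance inflation seen in Gaussian models does not extend to log-concave posteriors. Our findings are:

- SGLD can underestimate the total variance by a factor of order $\kappa^{2/3}$, and by no more. In one dimension, with log-concave terms and a stable step size, the order is $\kappa^{2/5}$.
- In fixed dimension, and for $r\le1$, unbounded overconfidence requires gradient noise. In high dimension the discretisation alone produces it.
- The bound $\kappa^{2/3}$ relies on the injected Gaussian noise. The mSGLD, which removes some of this noise, can reach the order $\kappa$.

These are worst-case statements. The priors in our examples are far from Gaussian on the scale of the posterior, so there is no conflict with the over-dispersion found in [6] for a fixed smooth model as $N\to\infty$. We have not determined the sharp dependence on $r$ as $r\to0$. It would also be useful to know the corresponding exponents for stochastic gradient methods with momentum.

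## Appendix A: Proof of Theorem 5.1

**Normalisation.** Translating, reflecting or rescaling $\theta$, with $\eta$ rescaled accordingly, preserves $\Gamma$, $\kappa$ and the hypotheses. By Lemma 4.2, $U\le\min U+A$ on an interval of length at least $c\sqrt\Sigma$. Rescale so that $\Sigma$ is an absolute constant and this interval has length at least $12$. Reflect and translate so that $m=0$ and the midpoint of the interval is nonnegative. Convexity then gives
$$U'(x)\le A\qquad\text{for }x\le5.\tag{A.1}$$

We must show that $V\ge c\beta^{-2/5}$. Since $\kappa\ge1$, we may assume that $V$ is smaller than any prescribed absolute constant. Note that $\mathbb P(|\theta|>1)\le V\le1/2$.

Put $b=\mathbb E|U'(\theta)|$. The positive and negative parts of $U'(\theta)$ both have mean $b/2$. Equation (8) with $K=[-1,1]$ gives
$$b\ge c\,V^{-1/2}.\tag{A.2}$$
We may therefore assume $b\ge8A$. It follows that $|U'(1)|\le b$. Indeed $U'(1)\le A$, and if $U'(1)<0$ then $b/2\ge\mathbb P(\theta\le1)\,|U'(1)|$.

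Write the update as
$$\theta'=\theta-Y+Z,\qquad Y=\eta\big(g(\theta,\tau)-g(1,\tau)\big),\qquad Z=-\eta g(1,\tau)+\sqrt{2\eta}\,\xi .$$
The variable $Z$ is independent of $\theta$. By the two monotonicity hypotheses, $Y$ lies between $0$ and $\theta-1$. In particular its sign is determined by $\theta$, so
$$|\mathbb EZ|\le\eta b,\qquad \mathbb E|Y|=\eta\,\mathbb E|U'(\theta)-U'(1)|\le2\eta b.\tag{A.3}$$

**Step 1: the size of $Z$.** Let $\ell(z)=\min\{z^2,|z|\}$ and $\psi(x)=\sqrt{1+x^2}$. The remainder $\psi(x+z)-\psi(x)-\psi'(x)z$ is nonnegative, and is at least $c\,\ell(z)$ when $|x|\le1$. Stationarity gives
$$c\,\mathbb E[\ell(Z-Y);|\theta|\le1]\le\eta\,\mathbb E[\psi'(\theta)U'(\theta)]\le\eta b .$$
The function $\ell$ is $2$-Lipschitz. By (A.3) and independence,
$$\mathbb E\ell(Z)\le C\eta b.\tag{A.4}$$
Consequently, if $\varphi'$ is bounded and Lipschitz with absolute constants, then
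$$|\mathbb E\varphi(x+Z)-\varphi(x)|\le C\eta b\qquad\text{for every }x.\tag{A.5}$$

**Step 2: large upward jumps are rare.** Fix a smooth nondecreasing $\varphi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

If $\theta\le1$, then $\theta'\ge\theta+Z$, and so
$$\varphi(\theta')-\varphi(\theta)\ge\mathbf 1\{|\theta|\le1,\ Z\ge3\}.$$
If $\theta>1$, put $x=\min\{\theta,2\}$, so that $\varphi(x)=\varphi(\theta)$. The update is monotone, hence
$$\theta'\ge x+Z-\eta\big(g(x,\tau)-g(1,\tau)\big).$$
The subtracted term is nonnegative, with conditional mean at most $\eta(A+b)$. By (A.5), $\mathbb E[\varphi(\theta')-\varphi(\theta)\mid\theta]\ge-C\eta b$ on $\{\theta>1\}$. This event has probability at most $V$, so stationarity gives
$$\mathbb P(Z\ge3)\le C\eta bV.\tag{A.6}$$

**Step 3: balancing the drift.** For $R\ge5$, now let $\varphi$ vanish on $(-\infty,4]$. Let $\varphi'$ rise linearly from $0$ to $1$ on $[4,5]$, equal $1$ on $[5,R]$, fall linearly to $0$ on $[R,R+1]$, and vanish afterwards. Then $0\le\varphi\le R$.

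If $\theta\le1$, then $\theta'\le1+Z$, so $\varphi(\theta')-\varphi(\theta)\le R\,\mathbf 1\{Z\ge3\}$.

If $\theta>1$, then $0\le Y\le\theta-1$. Since $\varphi'$ is $1$-Lipschitz with values in $[0,1]$,
$$\varphi(\theta')-\varphi(\theta)\le\big[\varphi(\theta-Y)-\varphi(\theta)\big]+\big[\varphi(\theta+Z)-\varphi(\theta)\big]+|Z|\min\{Y,1\}.$$
We bound the three terms in turn.

- The first is never positive. For $5\le\theta\le R$, convexity of $\varphi$ on $(-\infty,R]$ bounds it by $-Y(\varphi(5)-\varphi(1))/4=-Y/8$.
- The second has conditional mean at most $C\eta b$, by (A.5).
- The third is at most $Y/128+128\,\ell(Z)$, as one sees by separating the cases $|Z|\le1/128$ and $|Z|>1/128$.

Take expectations, and use stationarity, $\mathbb P(\theta>1)\le V$, (A.3), (A.4) and (A.6). For an absolute constant $C_1$ we obtain
$$\mathbb E\big[U'(\theta)-U'(1);\,5\le\theta\le R\big]=\eta^{-1}\mathbb E[Y;\,5\le\theta\le R]\le C_1RbV+b/8 .$$

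On the other hand, (A.1) implies
$$U'(\theta)_+\le A+\big(U'(\theta)-U'(1)\big)\mathbf 1\{5\le\theta\le R\}+\beta\theta\,\mathbf 1\{\theta>R\}.$$
Therefore
$$\frac b2\le A+C_1RbV+\frac b8+\frac{\beta V}R .$$
Choose $R=1/(8C_1V)$, which is at least $5$ for small $V$. Since $A\le b/8$, we get $b\le64C_1\beta V^2$. Together with (A.2) this gives $V^{5/2}\ge c/\beta$, as required. ∎
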